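# The Exact Price of Spectral Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradients of language models contain spikes: low-rank noise much larger than the signal. We determine what spikes cost when they hit every gradient, have any size, and are chosen by an adversary who also sees a dense noise of variance $\sigma^2$. We assume only that the expected projectors onto their column and row spaces have norms at most $\delta_L$ and $\delta_R$. With $\delta=\delta_L+\delta_R$, the smallest attainable gradient norm in smooth non-convex optimization is exactly $\sigma\sqrt{\delta/(1-\delta)}$, under a mild balance condition on the two levels. A semidefinite program attains this constant for every $\delta<1$, and no progress is possible for $\delta\ge1$. Spectral clipping can miss this floor by a power of the dimension, whatever its threshold. We repair it by making the threshold a matrix that is learned online. For $\delta_L,\delta_R\le1/100$, the resulting method uses one gradient per step and reaches a constant multiple of the floor at the optimal spike-free rate, up to a logarithm.

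## 1. Introduction

Jiang, Semenov and Stich (2026) found that gradient noise in language model training has a few very large singular values. Their framework, SPECTRA, clips the singular values of updates and, optionally, of gradients. They analyze gradient clipping for an oracle whose only noise is a centered spike $\ell UV^T$ of rank $r$, with independent and nearly isotropic factors. Assuming bounded gradients and $r^2\lesssim\min(m,n)$, they obtain an $\epsilon^{-4}$ rate that is uniform in $\ell$. They leave open more general noise, the bias of clipping, and the analysis of momentum with both kinds of clipping.

Behind these questions is a more basic one: how much do spikes cost the best possible algorithm, and is spectral clipping that algorithm? Existing robustness theory does not answer it. Heavy-tailed analyses need a moment bound on the whole noise. Byzantine analyses need a majority of clean gradients. Here there are no moments, and no gradient is clean.

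**Contributions.** We view the isotropy of spikes as a non-commutative form of Huber contamination: every sample may be corrupted, but no *direction* is corrupted too often.

**1) The exact floor.** The optimal accuracy is $\sigma\sqrt{\delta/(1-\delta)}$, including the constant and the breakdown point (Theorems 3.1–3.3). In the model of Jiang et al., the complexity drops from $\epsilon^{-4}$ to $\tilde O(\epsilon^{-2})$, and the admissible rank grows from the square root of the dimension to half the dimension.

**2) Limits of scalar thresholds.** We give a tight bound on the bias of spectral clipping. We also construct one instance on which every threshold misses the floor by a polynomial factor (Propositions 4.1 and 4.2).

**3) Matrix thresholds.** We introduce clipping against a positive definite matrix, updated by multiplicative weights. It is near-optimal with one gradient per step, can be combined with the SPECTRA update, and handles heavy tails (Theorem 5.1 and Corollary 5.2).

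**Notations.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. All projectors are orthogonal. The operator $\operatorname{clip}^{\rm sp}_c$ replaces each singular value $s$ by $\min(s,c)$, and $\operatorname{orth}$ replaces each nonzero singular value by $1$. For a list $Z_1,\dots,Z_B$, we put $\bar Z=\operatorname{avg}_iZ_i$ and $\operatorname{Var}(Z)=\operatorname{avg}_i\|Z_i-\bar Z\|^2$. The notation $\tilde O$ hides logarithms.

Appendix A discusses related work. The remaining appendices contain the proofs.

## 2. Preliminaries and Setup

Let $f:\mathbb R^{m\times n}\to\mathbb R$ have an $L$-Lipschitz gradient in the Frobenius norm. We consider two problems, each with a stationarity measure $\Gamma$ and a step driven by a gradient estimate $M$.

**Unconstrained problem.** We minimize $F=f$, which is bounded below. Set $b=0$ and
$$\Gamma(X)=\|\nabla f(X)\|^2,\qquad \operatorname{Step}_\eta(X,M)=X-\eta M .$$

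**Composite problem.** We minimize $F=f+\psi$ over $\|X\|_2\le\rho$, where $\psi=\frac b2\|\cdot\|^2$ and $b>0$. Set
$$\Gamma(X)=2b\max_{\|V\|_2\le\rho}\{\langle\nabla f(X),X-V\rangle+\psi(X)-\psi(V)\},$$
$$\operatorname{Step}_\eta(X,M)=(1-b\eta)X-\eta\operatorname{clip}^{\rm sp}_{b\rho}(M).$$
This is the SPECTRA update, which Jiang et al. identified with composite Frank–Wolfe. For convex $f$ we have $\Gamma\ge2b(F-F^\star)$.

In both cases $X_0$ is feasible, $\bar L=L+b$, and $F^0>0$ bounds $F(X_0)-F^\star$, where $F^\star$ is the infimum. A random point $\hat X$ is an *$(\epsilon,\zeta)$-solution* if there is an event $\mathcal E$ of probability at least $1-\zeta$ with $\mathbb E[1_{\mathcal E}\Gamma(\hat X)]\le\epsilon^2$. Our upper bounds depend logarithmically on $\zeta$.

**Assumption 2.1.** The $k$-th query, at a point $X$, returns
$$g_k=\nabla f(X)+W_k+N_k .$$
Let $P_k$ and $Q_k$ project onto the column and row spaces of $N_k$. Let $\mathbb E_k$ denote expectation given the history before this response, including $X$ and all earlier $W_j,N_j$. Then
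$$\mathbb E_kW_k=0,\qquad \mathbb E_k\|W_k\|^2\le\sigma^2,\qquad \mathbb E_kP_k\preceq\delta_LI,\qquad \mathbb E_kQ_k\preceq\delta_RI .$$

We take $\delta_L,\delta_R>0$ and write
$$\delta=\delta_L+\delta_R,\qquad \epsilon_\star=\sigma\sqrt{\frac{\delta}{1-\delta}},$$
with $\epsilon_\star=\infty$ for $\delta\ge1$. The spike $N_k$ needs no moments and no symmetry. It may depend on $W_k$ and on the past.

**Examples.** The model of Jiang et al., with rank $r$ and anisotropy $\kappa$, has $\sigma=0$, $\delta_L=\kappa r/m$ and $\delta_R=\kappa r/n$. Replacing the whole gradient with probability $\omega$ gives $\delta_L=\delta_R=\omega$.

## 3. The Exact Error Floor

### 3.1 Aggregating Spiked Matrices

We begin with a deterministic statement.

**Theorem 3.1.** Let $\delta<1$. There is a map $\operatorname{Agg}$ with the following property. Suppose that $Y_i=Z_i+N_i$ for $i=1,\dots,B$, and that the column and row projectors of the $N_i$ satisfy $\bar P\preceq\delta_LI$ and $\bar Q\preceq\delta_RI$. Then
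$$\|\operatorname{Agg}(Y_1,\dots,Y_B)-\bar Z\|^2\le\frac{\delta}{1-\delta}\operatorname{Var}(Z).$$
The map is defined by one semidefinite program of size $\operatorname{poly}(B,m,n)$, which uses only $Y,\delta_L,\delta_R$. Any feasible solution with objective gap $\nu$ yields $\operatorname{Agg}(Y)$ to within $2\sqrt\nu$.

The idea is as follows. If $Z$ and $Z'$ both explain $Y$, then $(I-P_i)(Z_i-Z_i')(I-Q_i')=0$. Left and right multiplications commute, even though the projectors of different samples do not. This leads to
$$\|\bar Z-\bar Z'\|^2\le\frac{\delta}{1-\delta}\operatorname{avg}_i\|(Z_i-\bar Z)-(Z_i'-\bar Z')\|^2 .$$
So, among all explanations, the mean is a Lipschitz function of the centered noise. Kirszbraun's theorem extends this function to zero noise, and the value there is a valid estimate. Appendix C turns this extension into a convex program without losing any constant.

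### 3.2 Matching Upper and Lower Bounds

**Theorem 3.2.** Let Assumption 2.1 hold with $\delta<1$. For either problem and any $\epsilon>0$, $\zeta\in(0,1)$, mini-batch steps using $\operatorname{Agg}$ find an $(\epsilon_\star+\epsilon,\zeta)$-solution with
$$O\!\left(T\Big(\frac1{(1-\delta)^2}+\frac{\sigma^2}{(1-\delta)^3\epsilon^2}\Big)\log\frac{(m+n)T}{\zeta}\right)$$
queries, where $T=\lceil8\bar LF^0/\epsilon^2\rceil$.

**Theorem 3.3.** Let $\sigma>0$, $\zeta<1/2$, $\delta_R\le(m-1)\delta_L$ and $\delta_L\le(n-1)\delta_R$. Fix $0<a<\min\{\epsilon_\star,\sqrt{2LF^0}\}$. There are two unconstrained quadratic instances satisfying Assumption 2.1, with spikes of rank at most one, such that no algorithm returns an $(\epsilon,\zeta)$-solution of both with $\epsilon<a\sqrt{1-2\zeta}$. This holds for any number of queries.

The starting point already has accuracy $\sqrt{2LF^0}$. Letting $\epsilon,\zeta\to0$, the optimal accuracy is therefore exactly $\min\{\epsilon_\star,\sqrt{2LF^0}\}$. The balance condition holds in both examples of Section 2 whenever $m,n\ge2$.

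**Comparisons.** Under $25\kappa r^2\le\min(m,n)$ and $\|\nabla f\|_2\le G_{\max}$, Theorem 4.6 of Jiang et al. gives
$$O\big(LF^0\epsilon^{-2}+r\min(\sqrt rG_{\max},\ell)^2LF^0\epsilon^{-4}\big).$$
Theorem 3.2 removes the second term, at the cost of a logarithm. It needs no gradient bound and only requires $\kappa r(1/m+1/n)$ to be bounded away from $1$.

For $\sigma>0$ and fixed $\delta$, the query count is $\tilde O(LF^0\epsilon^{-2}+LF^0\sigma^2\epsilon^{-4})$. This matches the high-dimensional lower bound of Arjevani et al. (2023), which holds without any spikes.

## 4. Spectral Clipping with a Scalar Threshold

We first bound the bias, which Appendix E.2 of Jiang et al. leaves open.

**Proposition 4.1.** Let $\|G\|_2\le c/2$. Let $N$ be a random matrix of rank at most $r$ whose column and row projectors satisfy $\mathbb EP\preceq\delta_0I$ and $\mathbb EQ\preceq\delta_0I$. Then
$$\|\mathbb E\operatorname{clip}^{\rm sp}_c(G+N)-G\|\le7c\sqrt{r\delta_0}.$$
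For $m=n$ and $\delta_0=r/n$, the value $c\sqrt{r\delta_0}$ is attained.

A large threshold thus admits too much of the spikes. A small one distorts the dense noise. The next result shows that no choice avoids both effects.

**Proposition 4.2.** Let $m=n$, $1\le r<(n-1)/2$, and $\delta_L=\delta_R=\delta_0:=r/(n-1)$. For $f=\frac12\|\cdot\|^2$ there is an oracle $g$ satisfying Assumption 2.1, with spikes of rank $r$, such that for every $c>0$,
$$\mathbb E\operatorname{clip}^{\rm sp}_c(g(X))=0\quad\Longrightarrow\quad\|\nabla f(X)\|\ge\frac\sigma4\min\{1,(r\delta_0)^{1/4}\}.$$

These points are the equilibria of the mean dynamics of spectrally clipped SGD, with or without momentum. For $r=\lceil\sqrt n\rceil$ they have gradient norm at least $\sigma/4$, whereas $\epsilon_\star=O(\sigma n^{-1/4})$.

## 5. Spectral Clipping with a Matrix Threshold

### 5.1 The Operator

The instance above needs different thresholds in different directions, and these directions are unknown in general. Let $\Lambda\succ0$ be an $m\times m$ matrix. Given $R\in\mathbb R^{m\times n}$, let $A$ project onto the eigenvectors of $RR^T-\Lambda$ with positive eigenvalues, and define
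$$\operatorname{clip}_\Lambda(R)=(I-A)R+(A\Lambda A)^{1/2}\operatorname{orth}(AR).$$
For $\Lambda=c^2I$ this is $\operatorname{clip}^{\rm sp}_c(R)$.

### 5.2 Algorithm Description

We clip the difference between the gradient and the momentum. The threshold rises in directions that have recently been clipped with frequency above a target $\alpha$.

> **Algorithm 1.** Input: $X_0$, $K$, and $\alpha,\beta,\eta,c>0$. Set $M_0=0$ and $H_0=0$.
>
> For $k=0,\dots,K-1$:
> 1. Query $g_k$ at $X_k$ and set $\Lambda_k=c^2\exp(H_k)$.
> 2. Compute $C_k=\operatorname{clip}_{\Lambda_k}(g_k-M_k)$ and its projector $A_k$.
> 3. $M_{k+1}=M_k+\beta C_k$.
> 4. $H_{k+1}=(1-\beta)(H_k+A_k-\alpha I)$.
> 5. $X_{k+1}=\operatorname{Step}_\eta(X_k,M_k)$.
>
> Return a uniformly random element of $X_0,\dots,X_{K-1}$.

After transposing, we may assume $m\le n$. The method then stores $O(mn)$ numbers, and each step uses a constant number of matrix decompositions.

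Let $\Delta^2\ge\max\{2\bar LF^0,\|\nabla f(X_0)\|^2\}$. In the unconstrained problem, $\Delta^2=2LF^0$ suffices.

**Theorem 5.1.** Let Assumption 2.1 hold, let $4\max(\delta_L,\delta_R)\le\alpha\le1/25$, and let $\zeta\in(0,1)$. Choose
$$h\ge\log\frac{500(m+n)K^2(1+\sigma^2/\Delta^2)}{\zeta},\qquad\beta=\frac\alpha{5h},\qquad\eta=\frac\beta{20\bar L},\qquad c^2=\frac{\Delta^2}{mK},$$
and suppose $K\ge1/\beta$. For either problem, Algorithm 1 returns an $(\epsilon,\zeta)$-solution with
$$\epsilon=31\Delta\sqrt{\frac h{\alpha K}}+26\sigma\sqrt\alpha .$$

Suppose $\delta_L,\delta_R\le1/100$ and $104\epsilon_\star\le\epsilon\le\Delta$. Taking $\alpha=\min\{1/25,(\epsilon/52\sigma)^2\}$ gives accuracy $\epsilon$ after
$$K=\tilde O\Big(\frac{\Delta^2}{\epsilon^2}+\frac{\Delta^2\sigma^2}{\epsilon^4}\Big)$$
steps. The spike magnitudes do not appear, even in the logarithm.

**Comparisons.** For the convex composite problem with $\sigma=0$, the objective gap is $\tilde O(\Delta^2/(bK))$. The corresponding bound of Jiang et al., which omits gradient clipping, decays as $K^{-1/3}$ and grows linearly with $\ell$.

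**Corollary 5.2.** Replace the variance bound by $\mathbb E_k\|W_k\|^p\le\sigma^p$ for some $p\in(1,2]$, and let $8\max(\delta_L,\delta_R)\le\alpha\le1/25$. Then Theorem 5.1 holds with $8\sigma^2/\alpha$ in place of $\sigma^2$ in the condition on $h$, and with $74\sigma\alpha^{1-1/p}$ in place of $26\sigma\sqrt\alpha$.

This gives the optimal heavy-tailed exponent $\epsilon^{-(3p-2)/(p-1)}$ of Zhang et al. (2020), down to accuracy $O(\sigma\delta^{1-1/p})$. Yukhimchuk et al. (2026) obtain this exponent for spectral clipping when the whole noise has a $p$-th moment, with bounds polynomial in $\min(m,n)$.

## 6. Conclusion

Adversarial spikes cost an error floor of exactly $\sigma\sqrt{\delta/(1-\delta)}$. Above it, for fixed $\delta<1$, they cost at most a logarithmic factor in queries. Scalar clipping thresholds cannot reach this floor in general, while matrix thresholds reach it up to a constant.

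The exact constant uses a large semidefinite program, and Algorithm 1 needs small levels and known problem parameters. We ran no experiments. Open directions include: 1) a single-sample method for all $\delta<1$; 2) exact floors in other Schatten norms; and 3) testing matrix thresholds in language model training.

# Appendix

## A. More Related Work

**Spectral Clipping.** Minsker (2018) truncates spectra to estimate heavy-tailed matrix means. Yukhimchuk et al. (2026) propose adaptive scalar thresholds, and Liu et al. (2026) clip the momentum buffer for non-smooth problems. These analyses assume moments of the whole noise.

**Robust and Byzantine Optimization.** The $\sigma\sqrt\delta$ scale and two-point lower bounds are familiar when a fraction of the samples is replaced (Huber, 1964; Karimireddy et al., 2021; Allouah et al., 2023). Malinovsky et al. (2026) study Muon in that setting. Cellwise contamination (Alqallaf et al., 2009) can affect every sample, but in a known basis. Shi and Al Kontar (2024) use a bound on averaged projectors to separate shared from individual principal components.

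**Borrowed Techniques.** Clipping around the running estimate is due to Karimireddy et al. (2021). Step 4 of Algorithm 1 is a matrix version of the geometric quantile rule of Andrew et al. (2021); see also Merad and Gaïffas (2023). It uses the matrix exponentiated update of Tsuda et al. (2005), which Dong et al. (2019) applied to robust estimation. Our trace-exponential bounds follow Ahlswede and Winter (2002).

Turning an identifiability proof into a semidefinite program is the sum-of-squares method (Hopkins and Li, 2018; Kothari et al., 2018). Chen et al. (2024) analyze it near the classical breakdown point. Our variance-maximizing objective comes from the standard proof of the theorem of Kirszbraun (1934).

## B. Useful Lemmas

**Lemma B.1.** Let $P,Q$ be random projectors and let $V$ be a square-integrable random matrix with $(I-P)V(I-Q)=0$. Then
$$\|\mathbb EV\|^2\le(\|\mathbb EP\|_2+\|\mathbb EQ\|_2)\,\mathbb E\|V\|^2 .$$
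The same holds with finite non-negatively weighted sums in place of expectations.

*Proof.* Let $D=\mathbb EV$ and $\Theta=D-(I-P)D(I-Q)=PD+(I-P)DQ$. Then $\|D\|^2=\mathbb E\langle V,\Theta\rangle$. Also,
$$\mathbb E\|\Theta\|^2\le\mathbb E(\|PD\|^2+\|DQ\|^2)\le(\|\mathbb EP\|_2+\|\mathbb EQ\|_2)\|D\|^2 .$$
Apply Cauchy–Schwarz. ∎

**Lemma B.2.** For symmetric $H$, a projector $P$ and $\theta\ge0$,
$$\operatorname{tr}e^{H+\theta P}\le\operatorname{tr}e^H+(e^\theta-1)\operatorname{tr}(e^HP).$$

*Proof.* Use the Golden–Thompson inequality $\operatorname{tr}e^{H+S}\le\operatorname{tr}(e^He^S)$ for symmetric matrices, together with $e^{\theta P}=I+(e^\theta-1)P$. ∎

**Lemma B.3.** Let $C=\operatorname{clip}_\Lambda(R)$ have projector $A$. Then $(I-A)(C-R)=0$, and for every projector $P$,
$$\operatorname{tr}(\Lambda A)\le\|C\|^2\le\operatorname{tr}(\Lambda P)+\|(I-P)R\|^2 .$$

*Proof.* The first claim follows from the definition. On the range of $A$ we have $ARR^TA\succ A\Lambda A\succ0$. Hence $\operatorname{orth}(AR)\operatorname{orth}(AR)^T=A$, and
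$$\|C\|^2=\operatorname{tr}(\Lambda A)+\|(I-A)R\|^2=\|R\|^2-\operatorname{tr}\big(A(RR^T-\Lambda)\big).$$
Among all projectors, $A$ maximizes the last trace. ∎

**Lemma B.4.** Let $X$ be feasible, $0<\eta\le1/\bar L$, and $X^+=\operatorname{Step}_\eta(X,M)$. Then $X^+$ is feasible, and
$$\Gamma(X)+\frac{1-\eta\bar L}{\eta^2}\|X^+-X\|^2\le\frac2\eta\big(F(X)-F(X^+)\big)+\|\nabla f(X)-M\|^2 .$$

*Proof.* Put $G=\nabla f(X)$. In the unconstrained case, combine smoothness with $2\langle G,M\rangle=\|G\|^2+\|M\|^2-\|G-M\|^2$.

In the composite case, $V=-b^{-1}\operatorname{clip}^{\rm sp}_{b\rho}(M)$ minimizes $\langle M,\cdot\rangle+\psi$ on the ball, and $X^+=X+b\eta(V-X)$. Let $V^\star$ attain the maximum defining $\Gamma(X)$. Strong convexity gives
$$\langle G,V-X\rangle+\psi(V)-\psi(X)\le-\frac{\Gamma(X)}{2b}+\langle G-M,V-V^\star\rangle-\frac b2\|V-V^\star\|^2\le\frac{\|G-M\|^2-\Gamma(X)}{2b}.$$
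Multiply by $b\eta$. Then add the smoothness inequality for $f$ and the identity
$$\psi(X^+)=\psi(X)+b\eta\big(\psi(V)-\psi(X)\big)-\frac{1-b\eta}{2\eta}\|X^+-X\|^2 .\qquad∎$$

## C. Analysis of the Exact Floor

### C.1 Proof of Theorem 3.1

**The program.** Let $x$ collect matrix variables $Z_i$, symmetric matrix variables $P_i,Q_i$, and square matrix variables $S_L,S_R$. Impose the following equations, all of degree two:
$$P_i^2=P_i,\qquad Q_i^2=Q_i,\qquad(I-P_i)(Y_i-Z_i)=0,\qquad(Y_i-Z_i)(I-Q_i)=0,$$
$$\bar P+S_L^TS_L=\delta_LI,\qquad\bar Q+S_RS_R^T=\delta_RI .$$
Every decomposition in the theorem gives a solution. So does $Z=Y$ with zero projectors.

Call a linear functional $\mathcal L$ on polynomials of degree at most four *feasible* if $\mathcal L1=1$ and, for every polynomial $p$ of degree at most two, $\mathcal Lp^2\ge0$ and $\mathcal L(pq)=0$ for each scalar constraint $q=0$. Evaluation at a solution is feasible. With $\lambda=\delta/(1-\delta)$, we maximize
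$$J(\mathcal L)=\mathcal L\|\bar Z\|^2-\|\mathcal L\bar Z\|^2-\lambda\,\mathcal L\operatorname{Var}(Z).$$
This is a concave quadratic over a spectrahedron of polynomial size, and hence a semidefinite program.

**Its value is non-positive.** Take a second copy $x'$ of the variables. The functional $\mathcal L\otimes\mathcal L$ is defined on polynomials of degree at most four in each copy. It is non-negative on squares of polynomials of degree at most two in each copy, because a Kronecker product of positive semidefinite moment matrices is positive semidefinite.

Write $\equiv$ for equality after applying $\mathcal L\otimes\mathcal L$. Put
$$V_i=Z_i-Z_i',\qquad D=\bar V,\qquad\Theta_i=D-(I-P_i)D(I-Q_i').$$
Writing $V_i=(Y_i-Z_i')-(Y_i-Z_i)$ and using the constraints, we obtain
$$\langle V_i,\Theta_i\rangle\equiv\langle V_i,D\rangle,\qquad\|\Theta_i\|^2\equiv\|P_iD\|^2+\|DQ_i'\|^2-\|P_iDQ_i'\|^2,$$
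$$\operatorname{avg}_i\big(\|P_iD\|^2+\|DQ_i'\|^2\big)\equiv\delta\|D\|^2-\|S_LD\|^2-\|DS_R'\|^2 .$$
In each reduction, a constraint is multiplied by a polynomial of degree at most two in its own copy and at most four in the other. Combining the three relations,
$$\delta^2\operatorname{avg}_i\|V_i\|^2-\delta\|D\|^2\equiv\operatorname{avg}_i\big(\|\delta V_i-\Theta_i\|^2+\|P_iDQ_i'\|^2\big)+\|S_LD\|^2+\|DS_R'\|^2 .$$
The right side is a sum of admissible squares. Since $\operatorname{avg}_i\|V_i\|^2=\|D\|^2+\operatorname{Var}(V)$, it follows that
$$(\mathcal L\otimes\mathcal L)\|D\|^2\le\lambda(\mathcal L\otimes\mathcal L)\operatorname{Var}(V).$$
The left side equals $2(\mathcal L\|\bar Z\|^2-\|\mathcal L\bar Z\|^2)$. Moreover,
$$(\mathcal L\otimes\mathcal L)\operatorname{Var}(V)=2\mathcal L\operatorname{Var}(Z)-2\operatorname{avg}_i\|\mathcal L(Z_i-\bar Z)\|^2\le2\mathcal L\operatorname{Var}(Z).$$
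Hence $J^\star:=\sup J\le0$.

**The estimate.** For feasible $\mathcal L,\mathcal L_0$ and $s\in(0,1)$,
$$J\big((1-s)\mathcal L+s\mathcal L_0\big)=(1-s)J(\mathcal L)+sJ(\mathcal L_0)+s(1-s)\|\mathcal L\bar Z-\mathcal L_0\bar Z\|^2 .\tag{1}$$
Taking $s=1/2$ shows that the means of two $\nu$-optimal functionals are within $2\sqrt\nu$ of each other. These means therefore converge as $\nu\to0$. Define $\operatorname{Agg}(Y)$ to be their limit.

Now let $\mathcal L$ be $\nu$-optimal, and let $\mathcal L_0$ be evaluation at a true decomposition $Z^0$. Then $J(\mathcal L_0)=-\lambda\operatorname{Var}(Z^0)$, and (1) gives
$$s(1-s)\|\mathcal L\bar Z-\bar Z^0\|^2\le sJ^\star+\nu+s\lambda\operatorname{Var}(Z^0).$$
Use $J^\star\le0$, let $\nu\to0$, divide by $s$, and let $s\to0$. ∎

### C.2 Proof of Theorem 3.2

Set
$$h=\log\frac{(m+n)T}\zeta,\qquad t=\min\Big\{\frac{1-\delta}6,\frac{(1-\delta)^{3/2}\epsilon}{12\sigma}\Big\},\qquad B=\lceil h/t^2\rceil .$$
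Put $\delta_L'=(\sqrt{\delta_L}+t)^2$, $\delta_R'=(\sqrt{\delta_R}+t)^2$ and $\delta'=\delta_L'+\delta_R'$. Then $\sqrt{\delta'}\le\sqrt\delta+\sqrt2t\le1$, so $\delta'\le\delta+2\sqrt2t\le(1+\delta)/2$. The derivative of $s/\sqrt{1-s^2}$ is $(1-s^2)^{-3/2}$, and therefore
$$\sigma\sqrt{\delta'/(1-\delta')}\le\epsilon_\star+4\sigma t(1-\delta)^{-3/2}\le\epsilon_\star+\epsilon/3 .$$

For $j=0,\dots,T-1$, query $B$ gradients at $X_j$ and aggregate them into $M_j$ using the levels $\delta_L',\delta_R'$. Set $X_{j+1}=\operatorname{Step}_{1/\bar L}(X_j,M_j)$. Return a uniformly random element of $X_0,\dots,X_{T-1}$.

Within one batch, iterating Lemma B.2 gives
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum_iP_i\Big)\le m\exp\big(B\delta_L(e^\theta-1)\big).$$
Take $e^\theta=\sqrt{\delta_L'/\delta_L}$. Markov's inequality and $\theta\ge1-e^{-\theta}$ give $\Pr(\|\bar P\|_2>\delta_L')\le me^{-Bt^2}$. The same argument applies to $\bar Q$. Thus the event $\mathcal E$ that all batches satisfy the hypothesis of Theorem 3.1 has probability at least $1-\zeta$.

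Apply that theorem with $Z_i=\nabla f(X_j)+W_i$. We have $\mathbb E\operatorname{Var}(Z)\le\sigma^2$ and $\mathbb E\|\bar W\|^2\le\sigma^2/B\le(\epsilon/6)^2$. Hence
$$\mathbb E\big[1_{\mathcal E}\|M_j-\nabla f(X_j)\|^2\big]\le(\epsilon_\star+\epsilon/2)^2 .$$
Summing Lemma B.4 along each trajectory yields
$$\mathbb E[1_{\mathcal E}\Gamma(\hat X)]\le\frac{2\bar LF^0}T+(\epsilon_\star+\epsilon/2)^2\le(\epsilon_\star+\epsilon)^2 .$$
The number of queries is $TB$. ∎

### C.3 Proof of Theorem 3.3

Choose $\theta\in(0,1)$ such that $p=\theta\delta<1$ and $a\le\sigma\sqrt{p/(1-p)}$. Let $E=e_1e_1^T$ and $X_0=0$. For $s=\pm1$, define
$$f_s(X)=\frac L2\|X\|^2+sa\langle E,X\rangle .$$
The initial gap is $a^2/(2L)\le F^0$.

Let $u$ and $v$ be uniform on $\{\pm e_2,\dots,\pm e_m\}$ and $\{\pm e_2,\dots,\pm e_n\}$, respectively. At each query, draw the noise independently as follows.

| Probability | $W$ | $N$ | $g-LX$ |
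|---|---|---|---|
| $1-p$ | $-saE$ | $0$ | $0$ |
| $\theta\delta_R$ | $sa(1/p-1)E$ | $(\ell u-\frac{sa}pe_1)e_1^T$ | $\ell ue_1^T$ |
| $\theta\delta_L$ | $sa(1/p-1)E$ | $e_1(\ell v-\frac{sa}pe_1)^T$ | $\ell e_1v^T$ |

Then $\mathbb EW=0$ and $\mathbb E\|W\|^2=a^2(1-p)/p\le\sigma^2$. As $\ell\to\infty$,
$$\mathbb EP\to\theta\delta_Le_1e_1^T+\frac{\theta\delta_R}{m-1}(I-e_1e_1^T)\preceq\theta\delta_LI,$$
and symmetrically for $Q$. So Assumption 2.1 holds for large $\ell$.

The responses do not depend on $s$. We may therefore couple the two runs so that they return the same $\hat X$. Every point satisfies $\|\nabla f_+\|^2+\|\nabla f_-\|^2\ge2a^2$. Integrating over the intersection of the two good events gives $\epsilon^2\ge(1-2\zeta)a^2$. ∎

## D. Analysis of Scalar Thresholds

### D.1 Proof of Proposition 4.1

Let $A$ and $A'$ project onto the left and right singular vectors of $R=G+N$ with singular values above $c$. For any vector $y$, we have $c\|Ay\|\le\|A'R^Ty\|$. Take $y=(I-P)x$, so that $R^Ty=G^Ty$. Then
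$$\|Ax\|\le\|Px\|+\frac1c\|A'G^T(I-P)x\|\le\frac32\|Px\|+\frac1c\|A'G^Tx\| .$$
Taking $L^2$ norms and maximizing over unit vectors $x$ gives
$$\|\mathbb EA\|_2^{1/2}\le\tfrac32\sqrt{\delta_0}+\tfrac12\|\mathbb EA'\|_2^{1/2}.$$
The same inequality holds with $A$ and $A'$ exchanged. Hence $\|\mathbb EA\|_2\le9\delta_0$.

Let $V=\operatorname{clip}^{\rm sp}_c(R)-G$. Then $(I-A)V(I-Q)=0$. Weyl's inequality gives $\operatorname{rank}A\le r$, so $V=N-(R-\operatorname{clip}^{\rm sp}_c(R))$ has rank at most $2r$. Also $\|V\|_2\le3c/2$. Lemma B.1 now gives $\|\mathbb EV\|^2\le10\delta_0\cdot\frac92rc^2\le49c^2r\delta_0$.

For tightness, take $G=0$ and $N=c\sum_{i\in S}e_ie_i^T$, where $S$ is a uniform $r$-subset of $\{1,\dots,n\}$. ∎

### D.2 Proof of Proposition 4.2

Put $\mu=\min\{1,\sqrt{r\delta_0}\}$, $p=\mu/3$ and $t=\sigma/\sqrt p$. Let
$$W=t(\xi-p)e_1e_1^T,\qquad N=t\sum_{i\in S}e_ie_i^T,$$
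where $\xi$ is Bernoulli$(p)$ and $S$ is a uniform $r$-subset of $\{2,\dots,n\}$. Assumption 2.1 holds.

Clipping is the gradient of the convex function $\Phi(R)=\max_{\|Z\|_2\le c}\{\langle Z,R\rangle-\frac12\|Z\|^2\}$. So the equilibria are the minimizers of $\mathbb E\Phi(X+W+N)$. This function is invariant under conjugation by diagonal sign matrices. By averaging, the diagonal part of an equilibrium is again an equilibrium, and its norm is no larger. We may thus assume that $X$ is diagonal, in which case the equations decouple.

For $\pi<1/2$, the scalar equation $(1-\pi)\operatorname{clip}^{\rm sp}_c(x)+\pi\operatorname{clip}^{\rm sp}_c(x+t)=0$ has the unique root $x=-\pi\min\{t,c/(1-\pi)\}$. Hence
$$X_{11}=pt-p\min\Big\{t,\frac c{1-p}\Big\},\qquad X_{ii}=-\delta_0\min\Big\{t,\frac c{1-\delta_0}\Big\}\quad(i\ge2).$$
If $c\le t/4$, then $X_{11}\ge pt/2\ge\sigma\sqrt\mu/4$. Otherwise, $\|X\|\ge\delta_0\sqrt{n-1}\,t/4\ge\mu t/4\ge\sigma\sqrt\mu/4$. ∎

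## E. Analysis of Matrix Thresholds

### E.1 Proof of Theorem 5.1

Define
$$D_k=\nabla f(X_k)-M_k,\qquad U_k=D_k+W_k,\qquad V_k=C_k-U_k .$$
The matrix being clipped is $U_k+N_k$, and $V_k$ is the error that remains after clipping. For the analysis only, let $\tilde H_0=0$ and $\tilde H_{k+1}=(1-\beta)(\tilde H_k+Q_k-\alpha I)$.

Let $\tau$ be the first $k$ at which $\operatorname{tr}e^{H_k}$ or $\operatorname{tr}e^{\tilde H_k}$ exceeds $e^h$, capped at $K$. The event $\{k<\tau\}$ is determined before $g_k$ is drawn. For a random matrix sequence $Y$, define the seminorm
$$\|Y\|_\tau^2=\frac1K\,\mathbb E\sum_{k<\tau}\|Y_k\|^2 .$$
Write $d=\|D\|_\tau$ and $e_0=\Delta/\sqrt{\beta K}\le\Delta$. Note that $\|U\|_\tau\le d+\sigma$ and $\beta\le\alpha/5\le1/125$.

**Step 1: the clipped matrices have controlled energy.** Since $(I-P_k)N_k=0$, Lemma B.3 gives
$$\mathbb E_k\|C_k\|^2\le\delta_L\operatorname{tr}\Lambda_k+\mathbb E_k\|U_k\|^2 .\tag{2}$$
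As $H_k\preceq kI$, induction with (2) shows that all second moments used below are finite.

By convexity, $e^{(1-\beta)x}\le(1-\beta)e^x+\beta\le e^x+\beta$. Lemmas B.2 and B.3 therefore give
$$\operatorname{tr}\Lambda_{k+1}\le e^{-\alpha}\big(\operatorname{tr}\Lambda_k+(e-1)\|C_k\|^2\big)+\beta mc^2 .$$
Sum over $k<\tau$ and multiply by $e^\alpha$. Using $e^\alpha-1\ge\alpha$ and $e^\alpha mc^2(1+\beta K)\le\Delta^2$, we get
$$\operatorname{tr}\Lambda_\tau+\alpha\sum_{k<\tau}\operatorname{tr}\Lambda_k\le\Delta^2+2\sum_{k<\tau}\|C_k\|^2 .\tag{3}$$
Substitute (3) into the sum of (2), and use $\delta_L\le\alpha/4$. This gives
$$\|C\|_\tau^2\le\frac{\Delta^2}{2K}+2\|U\|_\tau^2,\qquad\text{so}\qquad\|V\|_\tau\le(1+\sqrt2)(d+\sigma)+\frac\Delta{\sqrt K}.\tag{4}$$

**Step 2: averaging shrinks the errors.** For $j<k$, let $w_{kj}=\beta(1-\beta)^{k-1-j}$. These weights sum to at most $1$ over either index. Unrolling step 4 of the algorithm,
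$$H_k=\frac{1-\beta}\beta\sum_{j<k}w_{kj}(A_j-\alpha I).$$
For $k<\tau$ we have $H_k\preceq hI$, and so
$$\sum_{j<k}w_{kj}A_j\preceq\Big(\alpha+\frac{\beta h}{1-\beta}\Big)I\preceq\frac{5\alpha}4I .$$
Using $\tilde H_k$, the same bound holds for $\sum_{j<k}w_{kj}Q_j$.

By Lemma B.3,
$$(I-A_j)V_j(I-Q_j)=(I-A_j)N_j(I-Q_j)=0 .$$
Apply Lemma B.1 on each trajectory and sum over $k<\tau$. This yields
$$\Big\|\Big(\sum_{j<k}w_{kj}V_j\Big)_k\Big\|_\tau\le\sqrt{5\alpha/2}\;\|V\|_\tau .\tag{5}$$

**Step 3: the momentum tracks the gradient.** We have $\eta\bar L\le1/2$ and $2F^0/(\eta K)\le20e_0^2$. Summing Lemma B.4 over $k<\tau$ gives
$$\frac1K\,\mathbb E\sum_{k<\tau}\Gamma(X_k)+\frac1{2\eta^2}\|(X_{k+1}-X_k)_k\|_\tau^2\le20e_0^2+d^2 .\tag{6}$$
Let $\Xi_k=\nabla f(X_{k+1})-\nabla f(X_k)$. By (6) and smoothness,
$$\frac{\|\Xi\|_\tau}\beta\le\frac{\sqrt2}{20}\big(\sqrt{20}\,e_0+d\big).$$

The error satisfies $D_{k+1}=(1-\beta)D_k-\beta W_k-\beta V_k+\Xi_k$, so
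$$D_k=(1-\beta)^kD_0-\sum_{j<k}w_{kj}\big(W_j+V_j-\Xi_j/\beta\big).$$
We bound each term in $\|\cdot\|_\tau$.

- The initial term contributes at most $e_0$.
- The $W_j$ are martingale differences and $\sum_jw_{kj}^2\le\beta$. After dropping the indicator of $\{k<\tau\}$, they contribute at most $\sigma\sqrt\beta$.
- The $V_j$ are bounded by (4) and (5).
- The $\Xi_j$ contribute at most $\|\Xi\|_\tau/\beta$, by Jensen's inequality.

Altogether,
$$d\le e_0+\sigma\sqrt\beta+\sqrt{\tfrac{5\alpha}2}\Big((1+\sqrt2)(d+\sigma)+\sqrt\beta\,e_0\Big)+\frac{\sqrt2}{20}\big(\sqrt{20}\,e_0+d\big).$$
Since $\alpha\le1/25$, the right side is at most $0.835\,d+1.35\,e_0+4.27\,\sigma\sqrt\alpha$. Hence
$$d\le9e_0+26\sigma\sqrt\alpha .\tag{7}$$

Let $\mathcal E=\{\tau=K\}$. By (6) and (7),
$$\big(\mathbb E[1_{\mathcal E}\Gamma(\hat X)]\big)^{1/2}\le\sqrt{20}\,e_0+d\le31\Delta\sqrt{\frac h{\alpha K}}+26\sigma\sqrt\alpha .$$

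**Step 4: early stopping is unlikely.** By (7), $\|U\|_\tau^2\le(9\Delta+6.2\sigma)^2\le120(\Delta^2+\sigma^2)$. Then (3) and (4) give $\mathbb E\operatorname{tr}\Lambda_\tau\le482K(\Delta^2+\sigma^2)$, that is,
$$\mathbb E\operatorname{tr}e^{H_\tau}\le482\,mK^2(1+\sigma^2/\Delta^2).$$
For the other potential, Lemma B.2 gives
$$\mathbb E_k\operatorname{tr}e^{\tilde H_{k+1}}\le e^{-\alpha}\big(1+(e-1)\delta_R\big)\operatorname{tr}e^{\tilde H_k}+\beta n\le\operatorname{tr}e^{\tilde H_k}+\beta n .$$
Thus $\mathbb E\operatorname{tr}e^{\tilde H_\tau}\le2nK$. On $\{\tau<K\}$, one of the two traces exceeds $e^h$. Markov's inequality and the choice of $h$ give $\Pr(\tau<K)\le\zeta$. ∎

### E.2 Proof of Corollary 5.2

We move the tail of $W_k$ into the spike. Let $\omega=\alpha/8$. By Markov's inequality, the event $\{\|W_k\|>\sigma\omega^{-1/p}\}$ has conditional probability at most $\omega$. Using an auxiliary independent random variable, enlarge it to an event $\mathcal B_k$ of conditional probability exactly $\omega$.

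Set $W_k'=W_k$ outside $\mathcal B_k$, and $W_k'=\mathbb E_k[W_k1_{\mathcal B_k}]/\omega$ on $\mathcal B_k$. Then $\mathbb E_kW_k'=0$. Hölder's inequality gives $\|W_k'\|\le\sigma\omega^{-1/p}$, and Jensen's inequality gives $\mathbb E_k\|W_k'\|^p\le\sigma^p$. Therefore
$$\mathbb E_k\|W_k'\|^2\le\sigma^2\omega^{1-2/p}\le8\sigma^2/\alpha .$$

The new spike $N_k+W_k-W_k'$ equals $N_k$ outside $\mathcal B_k$. Its levels are thus at most $\max(\delta_L,\delta_R)+\omega\le\alpha/4$. Apply Theorem 5.1 with noise level $\sigma\omega^{1/2-1/p}$, and note that $26\sigma\omega^{1/2-1/p}\sqrt\alpha\le74\sigma\alpha^{1-1/p}$. ∎
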